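\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Alt}{\mathrm{Alt}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\pair}[3]{\langle #1,#2\rangle_{#3}}
\newcommand{\Split}{\texttt{Split}}
\newcommand{\Ladder}{\texttt{Ladder}}
\newcommand{\Base}{\texttt{Tsallis-Borda}}

\title{The Value of Multi-Way Comparisons in Multi-Dueling Bandits:\\ Sharp Limits of Two-Arm Reductions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
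\maketitle

\begin{abstract}
In multi-dueling bandits, a learner fills $m$ slots with arms and sees only the winner. The existing best-of-both-worlds algorithms put at most two distinct arms in these slots, and \citet{akash2026} ask whether using more can accelerate learning. We answer this question for the optimal coefficient of $\log T$ in the stochastic regret. Under the Condorcet objective, the gain is at most a factor of $8$. Under the Borda objective it is unbounded: the largest gain from $k$ distinct arms over two is
\[
(1+o(1))\,k\tanh\frac{\log m}{2k}\qquad\text{as }k,m\to\infty,
\]
which is $(\frac12+o(1))\log m$ when $k$ is unrestricted. One direction is a lower bound that holds on every instance, proved by splitting any multiset into two-arm multisets. The other is an explicit instance with $K=O(m)$ arms, on which the full gain is attained by an algorithm that also has the minimax adversarial regret $O(K^{1/3}T^{2/3})$. As a subroutine, we give a two-arm algorithm with this adversarial regret and with stochastic regret $O(\sum_{i\ne a^\star}\log T/\Delta_i^2)$. This removes the factor $K$ left open by \citet{akash2026}.
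\end{abstract}

\section{Introduction}

A multi-dueling learner presents $m$ options at once and learns which was preferred \citep{saha2018}. A convenient way to design such a learner is to choose two arms, fill about half of the slots with each, and treat the result as a noisy duel. \citet{gajane2024} uses this construction against adversarial preferences. \citet{akash2026} turn it into the \texttt{MetaDueling} reduction and obtain guarantees for stochastic and adversarial preferences simultaneously. They close by asking whether multisets with more distinct arms could be used more efficiently.

Known lower bounds suggest that they cannot. One true duel simulates one multi-way comparison, so the worst-case rates of dueling bandits cannot be beaten. However, a learner with $m>2$ slots cannot play a true duel. Copies of one arm compete with each other, and when preferences are nearly deterministic this is the main source of noise. We show that additional arms can offset part of this noise, and we determine how much.

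\subsection{Contributions}

The \emph{width} of an algorithm is the largest number of distinct arms that it plays in one round. Let $C_k(P)$ be the optimal coefficient of $\log T$ on the instance $P$ for algorithms of width at most $k$, and put
\begin{equation}\label{eq:G}
G=G(k,m):=(k-1)\tanh\frac{\log(2m)}{2(k-1)}=\Theta(\min\{k,\log m\}).
\end{equation}

\begin{enumerate}[leftmargin=*,itemsep=2pt]
\item \textbf{Lower Bounds: The \Split\ Reduction.} On every Borda instance, $C_2/C_k\le\min\{k,\,G+O(\sqrt G)\}$ (Theorem~\ref{thm:ceiling}). On every Condorcet instance, $C_2/C_k\le8$ (Proposition~\ref{prop:condorcet}).
\item \textbf{A Matching Example: The \Ladder\ Algorithm.} We construct a Borda instance on which an algorithm of width $k$ beats every consistent algorithm of width two by the factor $(1-o(1))G$ (Theorems~\ref{thm:two} and~\ref{thm:ladder}). This algorithm has logarithmic regret on all instances and minimax-optimal adversarial regret.
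\item \textbf{Optimal Two-Arm Guarantees.} Our subroutine \Base\ has width two. It improves the bound $O(K^2\log KT+K\log^2T+\sum_iK\log(KT)/\Delta_i^2)$ of \citet{akash2026} to $O(\sum_i\log T/\Delta_i^2)$, and their adversarial bound to $O(K^{1/3}T^{2/3})$ (Theorem~\ref{thm:base}). On our example, no consistent algorithm of width two does better by more than a constant factor.
\end{enumerate}

\subsection{Related work}

The simulation of a multi-way comparison by a duel is due to \citet{saha2018}. \citet{gajane2024} uses it to transfer the $\Omega(K^{1/3}T^{2/3})$ Borda lower bound of \citet{saha2021}. In the Plackett--Luce model, larger subsets with winner feedback improve neither the sample complexity nor the regret against the best arm \citep{saha2019pac,saha2019comb}. \citet{cesa2026} study winner feedback with adversarial additive rewards, which is a different model. We know of no earlier separation between widths in the model studied here.

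The coefficient $C_k$ is given by the program of \citet{graves1997}. \citet{komiyama2015} solve this program for Condorcet dueling bandits. We show that it is attainable in our setting by the usual scheme of estimating, testing and committing \citep{lattimore2017}. Our tournament inequality rests on the score conditions of \citet{landau1953}, and is a relative of the logarithmic bound for directed feedback graphs in \citet{alon2015}.

\Base\ combines the self-bounding analysis of \citet{zimmert2021} with the $2/3$-Tsallis entropy and exploration weights of \citet{rouyer2020}. For the related problem of paid observations, \citet{tsuchiya2024} obtain stochastic regret $O(K\log K\log T/\Delta_{\min}^2)$. \Ladder\ lets accumulated negative regret pay for reduced exploration, an idea found in \citet{dani2006} and \citet{auer2016}, and it sizes its updates as in Kelly betting \citep{kelly1956}. \citet{zhao2026} use inverse moments of estimated cumulative gaps to control exploration in linear bandits, and our analysis has a step of the same kind.

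\section{Preliminaries}\label{sec:prelim}

There are $K$ arms, $m$ slots with $2\le m\le K$, and a known horizon $T\ge2$. A preference matrix $P\in[0,1]^{K\times K}$ satisfies $P(i,j)+P(j,i)=1$. The environment fixes such matrices $P_1,\dots,P_T$ in advance, and is \emph{stochastic} if they are all equal. Logarithms are natural, and $\E_t$ is expectation given the history before round $t$.

\paragraph{Choice Model.}
We use the pairwise-subset model of \citet{saha2018}. If a multiset $\A$ has $n_j$ copies of each arm $j$, the \emph{score} of an arm $j\in\A$ is
\[
x_j(P):=\frac{n_j-1}{2}+\sum_{l\ne j}n_lP(j,l).
\]
When $\A$ has size $m$ and is played, arm $j$ wins with probability $W^P_\A(j):=\kappa n_jx_j(P)$, where $\kappa:=2/(m(m-1))$. The winning copy is uniform and carries no further information. The \emph{information} of $\A$ against a matrix $Q$ is
\begin{equation}\label{eq:info}
I_\A(P,Q):=\KL(W_\A^P\|W_\A^Q)=\kappa\sum_{j\in\A}n_j\,d\bigl(x_j(P),x_j(Q)\bigr),\qquad d(x,y):=x\log\frac xy-x+y .
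\end{equation}
The sum runs over distinct arms. We set $d(0,y)=y$, $d(x,0)=\infty$ for $x>0$, and $0\cdot\infty=0$. We use two elementary facts.
\begin{enumerate}[label=(D\arabic*),leftmargin=*,itemsep=1pt]
\item The function $d$ is positively homogeneous and subadditive (the log-sum inequality). In particular, $d(x+\phi,y+\phi)$ is nonincreasing in $\phi\ge0$.
\item The value $d(x,y)$ is the integral of $|u-x|/u$ over the interval between $x$ and $y$. Hence it grows as $y$ moves away from $x$, and it is at most $(x-y)^2/(2\min\{x,y\})$. Also, $d(x,y)\le(1+L)\,d(x+\phi,y+\phi)$ whenever $0\le\phi\le L\min\{x,y\}$.
\end{enumerate}

\paragraph{Two-Arm Multisets.}
For $1\le s<m$, let $\pair jls$ consist of $s$ copies of $j$ and $m-s$ copies of $l$. Keeping only the term of $j$ in \eqref{eq:info} gives
\begin{equation}\label{eq:two}
I_{\pair jls}(P,Q)\ge\kappa s(m-s)\,d\bigl(P(j,l)+\phi_s,\,Q(j,l)+\phi_s\bigr),\qquad\phi_s:=\frac{s-1}{2(m-s)}.
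\end{equation}
The \emph{balanced pair} $(j,l)$ of \texttt{MetaDueling} draws $s$ uniformly from $\{\lfloor m/2\rfloor,\lceil m/2\rceil\}$. The indicator $o$ that $j$ wins then has mean $\alpha_m+\beta_mP(j,l)$, for known constants $\beta_m\in[\frac12,1]$ and $\alpha_m=(1-\beta_m)/2$ \citep[Lemma 3.3]{akash2026}.

\paragraph{Borda and Condorcet Settings.}
The Borda score is $b_t(i):=\frac1{K-1}\sum_{j\ne i}P_t(i,j)$. The regret $R_T$ is the maximum over $i$ of the expected sum over $t$ of $b_t(i)$ minus the mean Borda score of the $m$ slots. A Borda \emph{instance} is a matrix with a unique maximizer $a^\star$ of $b$, and its gaps are $\Delta_i:=b(a^\star)-b(i)$. A Condorcet instance has an arm $a^\star$ with $\Delta_i:=P(a^\star,i)-\frac12>0$ for all $i\ne a^\star$. On an instance of either kind, $\A$ has \emph{cost} $\Delta(\A):=\frac1m\sum_jn_j\Delta_j$, and $R_T$ is the expected total cost.

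\paragraph{Optimal Coefficient.}
An algorithm is \emph{consistent} if $R_T=o(T^\alpha)$ for every $\alpha>0$ on every instance. This includes every algorithm with polylogarithmic stochastic regret. Let $\Alt(a)$ be the compact set of matrices $Q$ in which some arm $i\ne a$ has Borda score at least that of $a$. In the Condorcet setting, require instead that $Q(i,j)\ge\frac12$ for all $j$.

An \emph{allocation} $w$ gives nonnegative weights to multisets. Its cost is $\Delta(w):=\sum_\A w_\A\Delta(\A)$ and its information is $I_w:=\sum_\A w_\A I_\A$. It is \emph{feasible} if $I_w(P,Q)\ge1$ for all $Q\in\Alt(a^\star)$. For $2\le k\le m$, define
\[
C_k(P):=\inf\{\Delta(w):\ w\text{ is feasible and uses multisets with at most $k$ distinct arms}\}.
\]

\begin{proposition}[Optimal Coefficient]\label{prop:GL}
In either setting, every consistent algorithm of width at most $k$ satisfies $\liminf_TR_T/\log T\ge C_k(P)$ on every instance $P$. A single algorithm of width at most $k$ satisfies $R_T/\log T\to C_k(P)$ on all instances.
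\end{proposition}

Appendix~\ref{app:GL} gives a proof that allows preferences equal to $0$ or $1$.

\section{The Split Reduction}\label{sec:split}

Fix a Borda instance $P$ and a multiset $\A$ with between $2$ and $k$ distinct arms. We replace $\A$ by an allocation of width two that covers each term of \eqref{eq:info}. One term can be reproduced exactly at the cost of one play of $\A$, but doing this for every term loses a factor $k$. The saving comes from arms with a large score. Their terms are already noisy, so we may add copies of them without losing much information per copy.

\subsection{Description}

Let $x_{j\setminus l}:=x_j(P)-n_lP(j,l)$ be the score of $j$ after all copies of $l$ are deleted. Fix $L>0$ and put
\[
\sigma_{jl}:=\Bigl(\frac1{2Lx_{j\setminus l}}+\frac2m\Bigr)^{-1},\qquad s_{jl}:=\max\{1,\lceil\sigma_{jl}\rceil\},
\]
with $\sigma_{jl}=0$ if $x_{j\setminus l}=0$. Since $\sigma_{jl}<m/2$, we have $m-s_{jl}\ge\lfloor m/2\rfloor\ge m/3$.

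\begin{definition}[Blocks]
Let $j\in\A$, and let $l$ range over the other arms of $\A$. The \emph{exact block} of $j$ gives weight $n_l/(m-n_j)$ to each $\pair jl{n_j}$. The \emph{padded block} of $j$ gives weight
\[
\frac{(1+L)\,n_jn_l}{s_{jl}(m-s_{jl})}
\]
to each $\pair jl{s_{jl}}$. The allocation $\Split(\A)$ is the sum of the exact block of $a^\star$, if $a^\star\in\A$, and the padded blocks of all other arms of $\A$.
\end{definition}

\subsection{Information}

Padded blocks can lose information against a general $Q$, so we first restrict the alternatives. Call $Q$ \emph{pure} if, for some $i\ne a^\star$, it satisfies $Q(i,\cdot)\ge P(i,\cdot)$ and $Q(a^\star,\cdot)\le P(a^\star,\cdot)$ and agrees with $P$ on all pairs disjoint from $\{i,a^\star\}$.

\begin{lemma}[Pure Alternatives Suffice]\label{lem:pure}
For each $Q\in\Alt(a^\star)$ there is a pure $Q'\in\Alt(a^\star)$ such that $I_w(P,Q')\le I_w(P,Q)$ for every allocation $w$ of width two.
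\end{lemma}

\begin{lemma}[Information of a Block]\label{lem:info}
The exact block of $j$ has information at least $\kappa n_j\,d(x_j(P),x_j(Q))$ against every $Q$. If $Q$ is pure and $j\ne a^\star$, the same holds for the padded block of $j$.
\end{lemma}

\subsection{Cost}

Padded blocks are expensive for arms with small scores. Few slots can have small scores, because every pair of slots distributes one unit of score.

\begin{lemma}[Tournament Inequality]\label{lem:tournament}
In any multiset of size less than $m$ with fewer than $k$ distinct arms,
\[
\sum_jn_j\min\Bigl\{1,\frac1{2Lx_j(P)}\Bigr\}\le2+\frac{G+2}{L}.
\]
\end{lemma}

\begin{lemma}[Cost of the Blocks]\label{lem:cost}
Each exact block costs $\Delta(\A)$. All padded blocks together cost at most $(1+L)\bigl(7+\frac{G+2}L\bigr)\Delta(\A)$.
\end{lemma}

The four lemmas are proved in Appendix~\ref{app:split}.

\section{Main Results: Lower Bounds for Every Width}

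\subsection{Borda Setting}

\begin{theorem}[Main Lower Bound]\label{thm:ceiling}
For all $2\le k\le m\le K$ and every Borda instance $P$,
\[
C_k(P)\ \ge\ \frac{C_2(P)}{\min\bigl\{k,\ G+6\sqrt{G+2}+10\bigr\}} .
\]
\end{theorem}

\begin{proof}
Let $w$ be a feasible allocation of width at most $k$. Discard its one-arm multisets, which carry no information, and put $w':=\sum_\A w_\A\Split(\A)$. Given $Q\in\Alt(a^\star)$, take $Q'$ from Lemma~\ref{lem:pure}. By Lemma~\ref{lem:info} and \eqref{eq:info},
\[
I_{w'}(P,Q)\ge I_{w'}(P,Q')\ge I_w(P,Q')\ge1 .
\]
So $w'$ is feasible. Lemma~\ref{lem:cost} gives $\Delta(w')\le\bigl(G+10+7L+\frac{G+2}L\bigr)\Delta(w)$, and we choose $L=\sqrt{(G+2)/7}$. Using exact blocks for all arms gives the factor $k$ instead.
\end{proof}

\subsection{Condorcet Setting}

\begin{proposition}[Constant Gain]\label{prop:condorcet}
Every Condorcet instance satisfies $C_m(P)\ge C_2(P)/8$. This remains true if $C_2$ is restricted to balanced pairs.
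\end{proposition}

The relevant Condorcet alternatives move preferences to $\frac12$, so the noise from duplicate arms costs only a constant factor. The proof is in Appendix~\ref{app:condorcet}. A Borda alternative can instead move many preferences slightly away from $0$, and our example exploits this.

\section{Borda Setting: The \Ladder\ Algorithm}\label{sec:ladder}

Suppose that $s$ copies of a candidate arm face $m-s$ copies of a reference arm that always beats it, with $1\ll s\ll m$. The candidate wins with probability about $(s/m)^2$, only through duels among its own copies. Raising its preference by $\varepsilon$ adds about $2\varepsilon s/m$. The ratio of signal to noise is therefore independent of $s$. A much smaller group of slots can test a second candidate equally well in the same round, provided that this candidate loses to the first. Groups of geometrically growing sizes thus run several tests for the cost of one.

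\subsection{The Instance}

\begin{definition}[The Matrix $P_\varepsilon$]\label{def:instance}
Let $N$ be the odd number in $\{m,m+1\}$, and let $K=4N+1$. The arms are $a^\star$, $N$ candidates labelled $0,\dots,N-1$, $N$ references and $2N$ fillers. For $0<\varepsilon\le1/m$ and all candidates $c$, references $r$ and fillers $f$, set
\[
P_\varepsilon(c,f)=P_\varepsilon(f,r)=P_\varepsilon(r,c)=1,\qquad
P_\varepsilon(a^\star,c)=\tfrac12,\quad P_\varepsilon(a^\star,f)=1,\quad P_\varepsilon(a^\star,r)=\varepsilon .
\]
Any two references tie, and so do any two fillers. For two candidates, $P_\varepsilon(c,c')=1$ if $(c-c')\bmod N\in\{1,\dots,(N-1)/2\}$. We write $P^\circ:=P_{1/m}$.
\end{definition}

The off-diagonal row sums of $a^\star$, $c$, $r$ and $f$ are $\frac{5N}2+N\varepsilon$, $\frac{5N}2$, $\frac{3N+1}2-\varepsilon$ and $2N-\frac12$. Hence $a^\star$ is the unique Borda winner, and the gaps of $P^\circ$ satisfy
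\begin{equation}\label{eq:gaps}
\Delta_c=\frac1{4m},\qquad\frac14\le\Delta_r\le\frac14+\frac1m,\qquad\Delta_f\ge\frac18 .
\end{equation}
We divide the candidates into two \emph{halves}, $\{0,\dots,(N-1)/2\}$ and the rest. Within a half, the larger label always wins.

\subsection{Algorithm Description}

\Ladder\ starts in a monitoring mode that treats $P^\circ$ as a hypothesis. It may switch, once, to the two-arm algorithm \Base.

\paragraph{The Fallback \Base.}
Put $\bar t:=t+8K$, $\zeta_t:=\frac32\bar t^{\,2/3}$ and $H(p):=\sum_ip_i^{2/3}-1$. In round $t$, let $p_t$ minimize $\sum_{u<t}\langle\hat\ell_u,p\rangle-\zeta_tH(p)$ over the probability simplex, and set
\[
\tilde p_{t,i}:=\min\{p_{t,i},1-p_{t,i}\},\qquad\psi_{t,i}:=\bigl(\tilde p_{t,i}^{\,2}/\bar t\,\bigr)^{1/3}+\ind[p_{t,i}>\tfrac12]/\bar t .
\]
These numbers sum to at most $(K/\bar t)^{1/3}+1/\bar t\le1$. For each $i$, with probability $\psi_{t,i}$, play the balanced pair $(i,j)$ with $j\ne i$ uniform. In that case $\hat\ell_t$ equals $(1-o)/\psi_{t,i}$ in coordinate $i$ and zero elsewhere. With the remaining probability, play $m$ copies of an arm drawn from $p_t$ and set $\hat\ell_t=0$.

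\paragraph{Ladders.}
Fix $\eta\in(0,\frac14)$ and assume that $m$ is large in terms of $\eta$. Define
\[
h:=\min\{k-1,\lceil\log^2m\rceil\},\quad\rho:=m^{(1-2\eta)/h},\quad\tau:=\frac{\rho-1}{\rho+1},\quad M_j:=\lfloor m^\eta\rho^j\rfloor ,
\]
and $s_j:=M_j-M_{j-1}$ for $1\le j\le h$. Take at most $h$ candidates $c_1<c_2<\cdots$ from one half. Their \emph{ladder} has $s_j$ copies of $c_j$, and its remaining $s_0$ slots all hold one uniformly random reference. For each $c_j$, it returns
\[
Y(c_j):=\frac{\ind[c_j\text{ wins}]-\kappa s_jx_{c_j}(P^\circ)}{\kappa s_js_0}.
\]

\paragraph{Probes.}
Let $u\ne0$ be a vector indexed by the arms other than $i$, with $\|u\|_1\le4$. A \emph{probe} of $i$ draws $j$ with probability $|u_j|/\|u\|_1$, plays the balanced pair $(i,j)$, and returns
\[
X(i):=\|u\|_1\operatorname{sgn}(u_j)\,\bigl(o-\alpha_m-\beta_mP^\circ(i,j)\bigr)/\beta_m .
\]
Then $|X(i)|\le8$, and its mean in round $t$ is $\sum_ju_j(P_t-P^\circ)(i,j)$. If $i$ is not a candidate, we take every $u_j=1/N$. For a candidate $c$, we take $u_{a^\star}=1/N$, $u_{c'}=1/N-v_t(c,c')$ for the other candidates $c'$, and zero elsewhere. Here $v_t(c,c')$ is the expectation of (number of copies of $c'$)$/s_0$, given the past and given that round $t$ plays a ladder containing $c$. This term cancels the interference between candidates in a ladder.

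\paragraph{Monitoring Mode.}
Each arm $i\ne a^\star$ has an account $Z_t(i)$ that records the estimated lead of $a^\star$ over $i$. The arm is explored at a rate inversely proportional to its account. Algorithm~\ref{alg:ladder} gives the details, with $\Delta_i^\circ$ denoting the gaps \eqref{eq:gaps}. Outputs $X_t,Y_t$ that a round does not produce are set to zero.

\begin{algorithm}[t]
\caption{\Ladder}\label{alg:ladder}
\begin{algorithmic}[1]
\State If $T<m^7$, run \Base\ throughout.
\State $\omega\gets\log m$,\quad $\lambda\gets4(1-\eta)\tau/m$,\quad $z\gets2K\omega$,\quad $Z_1(i)\gets z\log T$ for all $i\ne a^\star$
\For{$t=1,\dots,T$}
\If{some $Z_t(i)<z$, or at least $m^4\log T$ rounds have played a ladder or a probe}
\State Run a fresh copy of \Base\ for all remaining rounds, and stop.
\EndIf
\State $\gamma_t(i)\gets1/Z_t(i)$ for $i\ne a^\star$,\quad $\gamma_t(a^\star)\gets\max_{i\ne a^\star}\gamma_t(i)$
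\State $\pi_{\mathcal H}\gets\max\{\frac1h\sum_{c\in\mathcal H}\gamma_t(c),\ \gamma_t(a^\star)\}$ for each half $\mathcal H$
\State Choose exactly one of the following options.
\Statex\hspace{3em}(a) For each half $\mathcal H$, with probability $\pi_{\mathcal H}$: play the ladder of a random subset
\Statex\hspace{4.6em}of $\mathcal H$ of size at most $h$ that contains each $c$ with probability $\gamma_t(c)/\pi_{\mathcal H}$.
\Statex\hspace{3em}(b) For each arm $i$, with probability $\omega\gamma_t(i)$: probe $i$.
\Statex\hspace{3em}(c) With the remaining probability: play $m$ copies of $a^\star$.
\State $\displaystyle\hat g_t(i)\gets4\Delta^\circ_i+\frac{X_t(a^\star)}{\omega\gamma_t(a^\star)}-\frac{X_t(i)}{\omega\gamma_t(i)}-\frac{Y_t(i)}{\gamma_t(i)}$,\quad $Z_{t+1}(i)\gets Z_t(i)+\lambda\hat g_t(i)$ for $i\ne a^\star$
\EndFor
\end{algorithmic}
\end{algorithm}

Options (a) and (b) have total probability at most $(N+K\omega)/z\le1$. The subset in (a) is drawn by systematic sampling: lay intervals of lengths $\gamma_t(c)/\pi_{\mathcal H}\le1$ end to end in $[0,h)$, and select those that meet a uniform random translate of $\mathbb Z$.

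\subsection{Main Results: Borda Setting}

\begin{theorem}[Two-Arm Upper Bound]\label{thm:base}
For all $2\le m\le K$, \Base\ satisfies $R_T=O(K^{1/3}T^{2/3})$ on every sequence and $R_T=O\bigl(\sum_{i\ne a^\star}\log T/\Delta_i^2\bigr)$ on every instance. The constants are absolute.
\end{theorem}

\begin{theorem}[Two-Arm Lower Bound]\label{thm:two}
For every $m\ge2$,
\[
C_2(P^\circ)\ge\frac{N(m-1)^2}8=\Omega\Bigl(\sum_{i\ne a^\star}\Delta_i^{-2}\Bigr).
\]
\end{theorem}

\begin{theorem}[Multi-Way Upper Bound]\label{thm:ladder}
For every $\delta>0$ there are $\eta$ and $m_0$ with the following property. For all $m\ge m_0$ and $2\le k\le m$, \Ladder\ has width at most $k$ and satisfies simultaneously:
\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=1pt]
\item $R_T=O(K^{1/3}T^{2/3})$ on every sequence;
\item $R_T=O\bigl(K^4\log T+\sum_{i\ne a^\star}\log T/\Delta_i^2\bigr)$ on every instance, whichever arm is its winner;
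\item $\displaystyle\limsup_{T\to\infty}\frac{R_T}{\log T}\le(1+\delta)\frac{Nm^2}{8\,G(k,m)}$ on $P^\circ$.
\end{enumerate}
The constants in (i) and (ii) are absolute.
\end{theorem}

The three theorems are proved in Appendix~\ref{app:borda}. Together with Theorem~\ref{thm:ceiling}, they determine the value of additional arms.

\begin{corollary}[The Value of Multi-Way Comparisons]\label{cor:main}
Let $\Gamma(k,m)$ be the supremum of $C_2(P)/C_k(P)$ over all Borda instances with $K\ge m$ arms. As $m\to\infty$, uniformly in $2\le k\le m$,
\[
(1-o(1))\,G\ \le\ \Gamma(k,m)\ \le\ \min\bigl\{k,\ G+6\sqrt{G+2}+10\bigr\}.
\]
In particular, $\Gamma(m,m)=(\frac12+o(1))\log m$. For fixed $k$, we have $k-1-o(1)\le\Gamma(k,m)\le k$.
\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{thm:ceiling}. By Theorem~\ref{thm:ladder}(ii), \Ladder\ is consistent. So Proposition~\ref{prop:GL} and Theorem~\ref{thm:ladder}(iii) give $C_k(P^\circ)\le(1+\delta)Nm^2/(8G)$. Compare this with Theorem~\ref{thm:two}.
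\end{proof}

\begin{remark}[Knowledge of the Instance]
\Ladder\ is tuned to $P^\circ$, but Theorem~\ref{thm:two} applies equally to consistent two-arm algorithms that are tuned to $P^\circ$. The algorithm of Proposition~\ref{prop:GL} obtains the same stochastic gain without any tuning.
\end{remark}

\begin{remark}[Comparison with Prior Work]
\citet{akash2026} use $\sum_i\log T/\Delta_i^2$ as the benchmark for stochastic Borda regret. On $P^\circ$, this is the optimal order at width two. With $k=\Theta(\log m)$ distinct arms, \Ladder\ beats it by a factor $\Theta(\log m)=\Theta(\log K)$.
\end{remark}

\subsection{Key Technical Lemmas}

In both lemmas $\eta$ is fixed and $m$ is large. All $o(1)$ terms refer to $m\to\infty$ and are uniform in $k$, $t$ and $T$.

\begin{lemma}[Ladder Statistics]\label{lem:stats}
We have $1/\tau=O(\log m)$ and $h\tau\ge(1-2\eta-o(1))G$. Every ladder has $s_0\ge m-m^{1-\eta}$ and $|Y(c_j)|\le m^{1-\eta/2}$. Under a preference matrix $P^\circ+D$,
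\[
\E[Y(c_j)]=\frac1N\sum_rD(c_j,r)+\sum_{l\ge1,\ l\ne j}\frac{s_l}{s_0}D(c_j,c_l),
\]
where $r$ ranges over the references. Under $P^\circ$, we have $\E[Y(c_j)^2]\le(1+o(1))/(4\tau)$.
\end{lemma}

\begin{lemma}[Account Drift]\label{lem:drift}
Fix a monitoring round $t$ and an arm $i\ne a^\star$, and put $\xi:=Z_{t+1}(i)/Z_t(i)-1$.
\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=1pt]
\item Under any $P_t$, we have $|\xi|=o(1)$ and $\E_t[\hat g_t(i)]\le4(b_t(a^\star)-b_t(i))$.
\item Under $P^\circ$, with $\mu:=4\lambda\Delta_i\gamma_t(i)$ and $q:=1+\eta$,
\[
\E_t[\xi]=\mu,\qquad\E_t[\log(1+\xi)]\ge\mu/2,\qquad\E_t[(1+\xi)^{-q}]\le1-q\eta\mu/2 .
\]
\end{enumerate}
\end{lemma}

\section{Extensions}\label{sec:ext}

\textbf{Balanced Pairs.} Theorem~\ref{thm:ceiling} lets a two-arm learner choose its multiplicities. This freedom is necessary: the equal split of \texttt{MetaDueling} can lose an arbitrarily large factor even when $m$ and $K$ are fixed.

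\begin{proposition}\label{prop:balanced}
Let $m\ge4$ and $0<\varepsilon\le1/m$. On $P_\varepsilon$, every consistent algorithm that plays only balanced pairs and one-arm multisets has $\liminf_TR_T/\log T=\Omega(N/\varepsilon^2)$. In contrast, $C_2(P_\varepsilon)=O(Nm/\varepsilon)$.
\end{proposition}

\textbf{Noisy Preferences.} A large gain from additional arms requires some nearly deterministic preferences.

\begin{proposition}\label{prop:noisy}
If all entries of a Borda instance $P$ lie in $[p,1-p]$ with $p>0$, then $C_2(P)\le(11+2/p)\,C_m(P)$.
\end{proposition}

Both propositions are proved in Appendix~\ref{app:ext}.

\section{Discussion and Conclusion}

Restricting a learner to two distinct arms costs a constant factor under the Condorcet objective. Under the Borda objective it can cost a factor $(\frac12+o(1))\log m$, and it never costs more. The gain comes from testing arms at different multiplicities in parallel, so it is governed by the number of scales between $1$ and $m$, which is far smaller than the number $\binom m2$ of pairs.

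Our comparison of widths concerns the coefficient of $\log T$, and the separation appears only at long horizons. The algorithm that attains $C_k$ on all instances is computationally expensive and has no adversarial guarantee. \Ladder\ has such a guarantee, but its improvement is tuned to one instance. We have not constructed one efficient algorithm with both properties. For fixed $k$, we have also not located the largest gain within $[k-1,k]$.

\appendix

\section{Proof of Proposition~\ref{prop:GL} (Optimal Coefficient)}\label{app:GL}

\textbf{Lower bound.} Let $N_\A$ count the plays of $\A$. Take a sequence of horizons along which $R_T/\log T$ tends to its liminf, which we may assume finite. The multiset containing only $a^\star$ has zero cost and zero information, so we omit it. All other multisets have positive cost. Hence $\E_P[N_\A]/\log T\to w_\A$ along a subsequence, and $\Delta(w)$ equals the liminf. It remains to show that $w$ is feasible.

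Let $Q\in\Alt(a^\star)$, and let $i\ne a^\star$ be a winner of $Q$, possibly tied. Let $U$ have $U(i,j)=\frac34$ for $j\ne i$, with ties between all other arms. For $\delta\in(0,1)$, the matrix $Q_\delta:=(1-\delta)Q+\delta U$ is an instance with winner $i$ and entries in $(0,1)$.

Let $\mathcal E$ be the event that at least half of the rounds play only $a^\star$. Consistency gives $\Pr_P[\mathcal E]\to1$ and $\Pr_{Q_\delta}[\mathcal E]\le T^{-1+o(1)}$. By the chain rule and data processing,
\[
\sum_\A\E_P[N_\A]\,I_\A(P,Q_\delta)\ge{\Pr}_P[\mathcal E]\log\frac1{\Pr_{Q_\delta}[\mathcal E]}-\log2\ge(1-o(1))\log T .
\]
Each $I_\A(P,Q_\delta)$ is finite, so $I_w(P,Q_\delta)\ge1$. Since $W_\A^{Q_\delta}\ge(1-\delta)W_\A^Q$, we have $I_\A(P,Q_\delta)\le I_\A(P,Q)-\log(1-\delta)$. Letting $\delta\to0$ gives $I_w(P,Q)\ge1$. Note that $w$ uses only multisets that the algorithm plays.

\medskip\noindent\textbf{Algorithm.} Put $\ell:=\log T$, $n_0:=\lceil\ell^{1/2}\rceil$ and $\epsilon:=\ell^{-1/5}$. Play every multiset with at most $k$ distinct arms $n_0$ times. Let $B_\A$ be the closed sup-norm ball of radius $\epsilon$ around the empirical winner distribution of $\A$, within the probability simplex. Estimate $P$ from the multisets $\pair ij1$ with $i<j$, in which $i$ wins with probability $2P(i,j)/m$, and clip to $[0,1]$.

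Suppose that the estimate is an instance, with winner $\hat a$. Choose weights $w_\A\in[0,\ell]$ that minimize the estimated cost to within $\epsilon$, subject to
\begin{equation}\label{eq:robust}
\sum_\A w_\A\min_{\nu\in B_\A}\KL(\nu\|W_\A^Q)\ge1\qquad\text{for all }Q\in\Alt(\hat a).
\end{equation}
Play each $\A$ another $n_0+\lceil w_\A\ell\rceil$ times. If every fresh empirical distribution lies in its ball, commit to $\hat a$. If this test or an earlier step fails, cycle through the balanced pairs until Hoeffding intervals of joint confidence $1-1/T$ identify a winner, and commit to it. This fallback has regret $O(\ell)$ on each instance.

\medskip\noindent\textbf{Analysis.} The empirical distribution of $n$ independent samples from $W$ lies in a closed convex set $B$ with probability at most $\exp(-n\min_{\nu\in B}\KL(\nu\|W))$ \citep{csiszar1984}. If $\hat a\ne a^\star$, then $P\in\Alt(\hat a)$, so by \eqref{eq:robust} the test passes with probability at most $1/T$. Wrong commitments therefore contribute $O(1)$.

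By Hoeffding's inequality, all empirical distributions are within $\epsilon/2$ of the truth except with probability $O(e^{-\ell^{1/10}/2})$. The two sampling stages last $O(\ell^2)$ rounds, so the exceptional event contributes $o(1)$ more.

On the good event and for large $T$, we have $\hat a=a^\star$, and the estimated gaps are within a factor $1+o(1)$ of the true gaps. Fix a feasible $w^\circ$ and $\delta>0$. Since $\KL$ is jointly lower semicontinuous and $\Alt(a^\star)$ is compact, $(1+\delta)w^\circ$ satisfies \eqref{eq:robust} once $\epsilon$ is small enough. The test then passes, and the total cost is at most $(1+\delta)\Delta(w^\circ)\ell+o(\ell)$. Taking the infimum over $w^\circ$ and $\delta$ gives $\limsup_TR_T/\log T\le C_k(P)$. This value is finite, by the lower bound applied to the fallback. So the algorithm is consistent, and the lower bound gives convergence. \qed

\section{Proofs for the Lower Bounds}\label{app:split}

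\subsection{Proof of Lemma~\ref{lem:pure} (Pure Alternatives Suffice)}

Choose $i\ne a^\star$ with $b(i)\ge b(a^\star)$ under $Q$. For each pair of arms that violates the purity conditions for $i$, reset its two entries to their values in $P$. Call the result $Q'$. No reset decreases $b(i)-b(a^\star)$, so $Q'\in\Alt(a^\star)$. The information of a two-arm multiset depends on one pair only. It is therefore either unchanged or reduced to zero. \qed

\subsection{Proof of Lemma~\ref{lem:info} (Information of a Block)}

Write $x:=x_j(P)$ and $y:=x_j(Q)$. Sums over $l$ range over the other arms of $\A$.

The weights of the exact block sum to one. Under any matrix, the weighted mean of the scores of $j$ in the multisets $\pair jl{n_j}$ equals its score in $\A$. The first claim now follows from \eqref{eq:info} and (D1).

For the padded block, write $\phi_l:=\phi_{s_{jl}}$. We first check that
\begin{equation}\label{eq:shift}
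\phi_l\le Lx_{j\setminus l}/m .
\end{equation}
Let $s=s_{jl}$ and $\sigma=\sigma_{jl}$. If $s=1$, then $\phi_l=0$. Otherwise $\sigma>1$, so $s-1<\sigma$ and $m-s>m-2\sigma=m\sigma/(2Lx_{j\setminus l})$. This gives \eqref{eq:shift}. By \eqref{eq:two}, it remains to prove
\begin{equation}\label{eq:goal}
d(x,y)\le(1+L)\sum_ln_l\,d\bigl(P(j,l)+\phi_l,\,Q(j,l)+\phi_l\bigr).
\end{equation}

\textbf{Case 1: $y\ge x$.} Put $\phi:=Lx/m$. By (D2) and then (D1),
\[
d(x,y)\le(1+L)\,d(x+m\phi,\,y+m\phi)\le(1+L)\sum_ln_l\,d\bigl(P(j,l)+\phi,\,Q(j,l)+\phi\bigr).
\]
By \eqref{eq:shift}, $\phi_l\le\phi$ for every $l$. So (D1) gives \eqref{eq:goal}.

\textbf{Case 2: $y<x$.} Let $i$ be the arm in the definition of purity. Since $j\ne a^\star$, the only entry of row $j$ that can decrease is $(j,i)$. Hence $i\in\A$, $i\ne j$, and $y\ge x_{j\setminus i}+n_iQ(j,i)$. Put $u:=x_{j\setminus i}/n_i$, so that $\phi_i\le Lu$ by \eqref{eq:shift}. By (D2),
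\[
d(x,y)\le n_i\,d\bigl(P(j,i)+u,\,Q(j,i)+u\bigr)\le(1+L)\,n_i\,d\bigl(P(j,i)+u+\phi_i,\,Q(j,i)+u+\phi_i\bigr).
\]
By (D1), removing $u$ cannot decrease the right side. This gives \eqref{eq:goal}. \qed

\subsection{Proof of Lemma~\ref{lem:tournament} (Tournament Inequality)}

\textbf{Step 1: Comparison with a transitive tournament.} Order the arms so that $x_1\le x_2\le\cdots$. Put $S_j:=n_1+\dots+n_j$ and $\bar x_j:=(S_{j-1}+S_j-1)/2$. Every pair among the first $S_J$ slots contributes one unit to their total score. Hence, for every $J$,
\begin{equation}\label{eq:landau}
\sum_{j\le J}n_jx_j\ge\binom{S_J}2=\sum_{j\le J}n_j\bar x_j .
\end{equation}
Let $F$ be convex, decreasing and differentiable on $[0,\infty)$. Then $|F'(x_j)|$ is nonincreasing in $j$. Convexity, summation by parts and \eqref{eq:landau} give
\[
\sum_jn_j\bigl(F(\bar x_j)-F(x_j)\bigr)\ge\sum_j|F'(x_j)|\,n_j(x_j-\bar x_j)\ge0 .
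\]

\textbf{Step 2: The transitive case.} Take $F(x):=\frac1{2(x+1)}+\frac1{(x+1)^2}$. For the first summand,
\[
\sum_j\frac{n_j}{2(\bar x_j+1)}=\sum_j\frac{S_j-S_{j-1}}{S_j+S_{j-1}+1}=\sum_j\tanh\Bigl(\frac12\log\frac{2S_j+1}{2S_{j-1}+1}\Bigr)\le G .
\]
The last step is Jensen's inequality, since there are at most $k-1$ nonnegative arguments and their sum is at most $\frac12\log(2m)$. For the second summand, $\bar x_j+1$ is the mean of the integers $S_{j-1}+1,\dots,S_j$. By convexity, $\sum_jn_j(\bar x_j+1)^{-2}\le\sum_{u\ge1}u^{-2}<2$. Therefore $\sum_jn_jF(x_j)\le G+2$.

\textbf{Step 3: Small scores.} Suppose that the arms with $x_j<1$ occupy $S\ge1$ slots. Then \eqref{eq:landau} gives $\binom S2<S$, so $S\le2$. For every other arm, $1/(2x_j)\le F(x_j)$. Adding the two contributions proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:cost} (Cost of the Blocks)}

Cost is linear, with nonnegative coefficients, in the weighted number of copies of each arm. An exact block uses exactly $n_l$ weighted copies of every arm $l$ of $\A$. So it costs $\Delta(\A)$.

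The padded block of $l$ uses $(1+L)n_l\sum_{j\ne l}n_j/(m-s_{lj})\le3(1+L)n_l$ copies of $l$. The other padded blocks use $(1+L)n_l\sum_{j\ne l}n_j/s_{jl}$ copies of $l$. Since $1/s_{jl}\le\min\{1,1/(2Lx_{j\setminus l})\}+2/m$, the total number of copies of $l$ is at most
\begin{equation}\label{eq:copies}
(1+L)\,n_l\Bigl(5+\sum_{j\ne l}n_j\min\Bigl\{1,\frac1{2Lx_{j\setminus l}}\Bigr\}\Bigr).
\end{equation}
Now apply Lemma~\ref{lem:tournament} to $\A$ with all copies of $l$ deleted. \qed

\subsection{Proof of Proposition~\ref{prop:condorcet} (Constant Gain)}\label{app:condorcet}

Let $\mathrm{kl}(p,q):=d(p,q)+d(1-p,1-q)$. By (D1), $I_\A(P,Q')\le\kappa\sum_{j<l}n_jn_l\,\mathrm{kl}(P(j,l),Q'(j,l))$ for every $Q'$. Given a feasible $w$, form $w'$ by replacing each unit of $\A$ with weight $8\kappa n_jn_l$ on each balanced pair $j<l$. This uses $4\kappa mn_j(m-n_j)\le8n_j$ copies of $j$, so $\Delta(w')\le8\Delta(w)$.

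Let $Q\in\Alt(a^\star)$ satisfy $Q(i,\cdot)\ge\frac12$, where $i\ne a^\star$. Obtain $Q'\in\Alt(a^\star)$ from $P$ by raising every entry $P(i,j)<\frac12$ to $\frac12$. For each such entry, $\mathrm{kl}(P(i,j),\frac12)\le4(\frac12-P(i,j))^2$. By convexity and Pinsker's inequality, the information of the balanced pair $(i,j)$ against $Q$ is at least
\[
2\beta_m^2\bigl(Q(i,j)-P(i,j)\bigr)^2\ge\tfrac12\bigl(\tfrac12-P(i,j)\bigr)^2 .
\]
Hence $I_{w'}(P,Q)\ge I_w(P,Q')\ge1$. \qed

\section{Proofs for the Borda Example}\label{app:borda}

\subsection{Proof of Theorem~\ref{thm:base} (Two-Arm Upper Bound)}

Fix a comparator arm $a$. Put $S_t:=\sum_{i\ne a}p_{t,i}^{2/3}$ and $\Sigma:=\sum_tt^{-1/3}\E[S_t]$. Then $H(p_t)\le S_t$ and $\sum_i\tilde p_{t,i}^{\,2/3}\le2S_t$.

\textbf{Step 1: Decomposition.} Let $B$ be the Bregman divergence of $-H$, and put $\zeta_0:=0$. The standard bound for follow-the-regularized-leader is
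\[
\sum_t\bigl(\langle\hat\ell_t,p_t\rangle-\hat\ell_t(a)\bigr)\le\sum_t\bigl((\zeta_t-\zeta_{t-1})H(p_t)+J_t\bigr),\qquad J_t:=\max_p\bigl\{\langle\hat\ell_t,p_t-p\rangle-\zeta_tB(p,p_t)\bigr\}.
\]
To see this, let $\Phi_t:=\min_p\{\sum_{u\le t}\langle\hat\ell_u,p\rangle-\zeta_tH(p)\}$. Optimality of $p_t$ gives $\Phi_t\ge\Phi_{t-1}-(\zeta_t-\zeta_{t-1})H(p_t)+\langle\hat\ell_t,p_t\rangle-J_t$. Also $\Phi_0=0$ and $\Phi_T\le\sum_t\hat\ell_t(a)$.

\textbf{Step 2: Stability.} Let $B_1$ be the Bregman divergence of $x\mapsto-x^{2/3}$. If $v:=3gx^{1/3}/(2\zeta)\ge-\frac12$, then
\begin{equation}\label{eq:stab}
\max_{y\ge0}\{g(x-y)-\zeta B_1(y,x)\}=\frac{\zeta x^{2/3}}3\cdot\frac{v^2(3+2v)}{(1+v)^2}\le\frac{6g^2x^{4/3}}\zeta ,
\end{equation}
with the maximum at $y=x(1+v)^{-3}$. We claim that $J_t\le6\tilde p_{t,i}^{\,4/3}/(\zeta_t\psi_{t,i}^2)$ when arm $i$ is explored. If $p_{t,i}\le\frac12$, this is immediate from \eqref{eq:stab}.

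If $p_{t,i}>\frac12$, subtract $\hat\ell_t(i)$ from every coordinate, which leaves $J_t$ unchanged. Each $j\ne i$ then has a loss in $[-1/\psi_{t,i},0]$ and has $p_{t,j}\le\tilde p_{t,i}$. The AM--GM inequality gives $\psi_{t,i}\ge2\tilde p_{t,i}^{\,1/3}\bar t^{\,-2/3}$, so $v\ge-\frac12$ in each coordinate. The claim follows from \eqref{eq:stab} and $\sum_{j\ne i}p_{t,j}^{4/3}\le\tilde p_{t,i}^{\,4/3}$. Consequently,
\[
\E_t[J_t]\le4\bar t^{\,-1/3}\sum_i\tilde p_{t,i}^{\,2/3}\le8t^{-1/3}S_t .
\]

\textbf{Step 3: Regret.} We have $\zeta_1H(p_1)\le7K$, and $\zeta_t-\zeta_{t-1}\le t^{-1/3}$ for $t\ge2$. Since $\E_t[\hat\ell_t(i)]=1-\alpha_m-\beta_mb_t(i)$ with $\beta_m\ge\frac12$,
\[
U:=\E\sum_t\bigl(b_t(a)-\langle b_t,p_t\rangle\bigr)\le14K+18\Sigma .
\]
The regret against $a$ is at most $U+\E\sum_{t,i}\psi_{t,i}\le U+2\Sigma+1+\log T$.

On any sequence, $S_t\le K^{1/3}$, which proves the first bound for $T\ge K$. For $T<K$, we simply have $R_T\le T\le K^{1/3}T^{2/3}$. On an instance, take $a=a^\star$ and put $V:=(1+\log T)\sum_{i\ne a^\star}\Delta_i^{-2}\ge K-1$. H\"older's inequality gives
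\[
\Sigma=\E\sum_t\sum_{i\ne a^\star}(p_{t,i}\Delta_i)^{2/3}(t\Delta_i^2)^{-1/3}\le U^{2/3}V^{1/3}.
\]
Thus $U\le14K+18U^{2/3}V^{1/3}$, so $U$ and $\Sigma$ are both $O(V)$. \qed

\subsection{Proof of Theorem~\ref{thm:two} (Two-Arm Lower Bound)}

For a candidate $c$, obtain $Q^c$ from $P^\circ$ by setting $Q^c(c,r)=1/m$ for every reference $r$. Then $c$ ties with $a^\star$, so $Q^c\in\Alt(a^\star)$. The only two-arm multisets with information against $Q^c$ are those of the form $\A=\pair crs$.

Put $\delta:=(m-s)/m$. The score of $c$ rises from $(s-1)/2$ by $\delta$. The inequality $\log(1+u)\ge2u/(2+u)$ for $u\ge0$ gives $d(x,x+\delta)\le\delta^2/(2x+\delta)$, and this also holds at $x=0$. The score of $r$ falls from $(m+s-1)/2$ by $s/m$, so it stays at least $(m-1)/2$. Using (D2) and $s-1+\delta=s(m-1)/m$,
\[
I_\A(P^\circ,Q^c)\le\frac{\kappa s\delta^2}{s-1+\delta}+\frac{\kappa(m-s)(s/m)^2}{m-1}\le\kappa\delta\,\frac{m-s}{m-1}+\kappa\delta\,\frac s{m-1}=\frac{2\delta}{(m-1)^2}.
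\]
By \eqref{eq:gaps}, $\Delta(\A)\ge\delta/4$. So a feasible allocation of width two spends at least $(m-1)^2/8$ on these multisets. The $N$ candidates give disjoint families of multisets, which proves the bound. Finally, \eqref{eq:gaps} gives $\sum_{i\ne a^\star}\Delta_i^{-2}\le N(16m^2+144)$. \qed

\subsection{Proof of Lemma~\ref{lem:stats} (Ladder Statistics)}

We have $\tau=\tanh\frac{(1-2\eta)\log m}{2h}$ and $h\le\lceil\log^2m\rceil$. So $\tau$ and $\rho-1$ are $\Omega(1/\log m)$. If $h=k-1$, concavity of $\tanh$ gives $h\tau\ge(1-2\eta)\frac{\log m}{\log(2m)}G$. Otherwise $h\tau=(1-2\eta-o(1))\frac12\log m$, while $G\le\frac12\log(2m)$.

Since $m^\eta(\rho-1)=\Omega(m^\eta/\log m)$, rounding is negligible, and $s_j=(1+o(1))m^\eta\rho^{j-1}(\rho-1)\ge m^{\eta/2}$ for $j\ge1$. The candidates occupy at most $M_h\le m^{1-\eta}$ slots. Hence $|Y(c_j)|\le1/(\kappa s_js_0)\le m/s_j\le m^{1-\eta/2}$.

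Given the reference $r$, replacing $P^\circ$ by $P^\circ+D$ changes the score of $c_j$ by $s_0D(c_j,r)+\sum_{l\ge1,\,l\ne j}s_lD(c_j,c_l)$. Averaging over $r$ gives the stated mean.

Under $P^\circ$, the only other arms in the ladder that $c_j$ beats are $c_1,\dots,c_{j-1}$. So its score is $x=(s_j-1)/2+\sum_{1\le l<j}s_l\le(M_j+M_{j-1})/2$, and
\[
\E[Y(c_j)^2]\le\frac{\kappa s_jx}{(\kappa s_js_0)^2}\le\frac{m^2}{4s_0^2}\cdot\frac{M_j+M_{j-1}}{M_j-M_{j-1}}=\frac{1+o(1)}{4\tau}.
\]
\qed

\subsection{Proof of Lemma~\ref{lem:drift} (Account Drift)}

Write $\gamma:=\gamma_t(i)$. Then $\xi=\lambda\gamma\hat g_t(i)$ and $\gamma\le\gamma_t(a^\star)\le1$. At most one of the three random terms of $\hat g_t(i)$ is nonzero.

\textit{(i)} By Lemma~\ref{lem:stats}, $|\xi|\le\frac4m(12+m^{1-\eta/2})=o(1)$. Put $D:=P_t-P^\circ$. Since $K-1=4N$,
\begin{equation}\label{eq:lead}
4\bigl(b_t(a^\star)-b_t(i)\bigr)=4\Delta_i^\circ+\frac1N\sum_jD(a^\star,j)-\frac1N\sum_jD(i,j).
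\end{equation}
If $i$ is not a candidate, this equals $\E_t[\hat g_t(i)]$ by the choice of the probes. For a candidate $c$, Lemma~\ref{lem:stats} gives
\[
\frac{\E_t[Y_t(c)]}{\gamma_t(c)}=\frac1N\sum_rD(c,r)+\sum_{c'\ne c}v_t(c,c')D(c,c').
\]
It also gives $\sum_{c'\ne c}v_t(c,c')\le1$, so the probe vector of $c$ has norm at most $2$. Adding $\E_t[X_t(c)]/(\omega\gamma_t(c))$ cancels the terms in $v_t$ and leaves $\frac1N\sum_jD(c,j)$, with the sum over all $j$ except fillers. So $\E_t[\hat g_t(c)]$ equals \eqref{eq:lead} plus $\frac1N\sum_fD(c,f)$. This last sum is nonpositive because $P^\circ(c,f)=1$.

\textit{(ii)} Under $P^\circ$, each random term has mean zero, so $\E_t[\xi]=\mu$. The terms have disjoint supports, so
\[
\E_t[\xi^2]\le\mu^2+\lambda^2\gamma\Bigl(\frac{128}\omega+\frac{1+o(1)}{4\tau}\Bigr)\le\mu^2+(1-\eta+o(1))\frac{\lambda\gamma}m\le(1-\eta+o(1))\,\mu .
\]
Here we used $\tau\le1$, $4\Delta_i\ge1/m$ and $\mu=o(1)$. Since $|\xi|=o(1)$, Taylor's theorem gives
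\[
\log(1+\xi)\ge\xi-(\tfrac12+o(1))\xi^2,\qquad(1+\xi)^{-q}\le1-q\xi+q\bigl(1+\tfrac\eta2+o(1)\bigr)\xi^2 .
\]
Take expectations. The two bounds follow for large $m$, because $(1-\eta)/2<\frac12$ and $(1+\frac\eta2)(1-\eta)<1-\frac\eta2$. \qed

\subsection{Proof of Theorem~\ref{thm:ladder} (Multi-Way Upper Bound)}

A ladder has at most $h+1\le k$ distinct arms, and every other play has at most two. By Theorem~\ref{thm:base}, we may assume that $T\ge m^7$. Throughout the proof, $a^\star$ is the winner of $P^\circ$. Let $\theta\le T$ be the number of monitoring rounds. The event $\{t\le\theta\}$ is determined before round $t$. By Lemma~\ref{lem:drift}(i), all accounts stay positive.

\textbf{Step 1: Arbitrary sequences.} For $i\ne a^\star$, Lemma~\ref{lem:drift}(i) gives
\[
0\le\E[Z_{\theta+1}(i)]\le z\log T+4\lambda\,\E\sum_{t\le\theta}\bigl(b_t(a^\star)-b_t(i)\bigr).
\]
So playing $a^\star$ in all monitoring rounds would have expected regret at most $z\log T/(4\lambda)=O(m^2\log^2m\log T)$ against any arm. Ladders and probes add at most $m^4\log T+1$. Given the monitoring history, Theorem~\ref{thm:base} applies to the remaining rounds. This proves (ii). It also proves (i), because $m^4\log T\le T^{4/7}\log T=O(T^{2/3})$.

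From now on the instance is $P^\circ$, and constants may depend on $\eta$. Put $S(i):=\E\sum_{t\le\theta}\gamma_t(i)$, and note that $1/\lambda=O(m\log m)$.

\textbf{Step 2: Exploration of one arm.} For $i\ne a^\star$, Lemma~\ref{lem:drift}(ii) and Jensen's inequality give
\begin{equation}\label{eq:Si}
2\lambda\Delta_iS(i)\le\E\log\frac{Z_{\theta+1}(i)}{Z_1(i)}\le\log\Bigl(1+\frac{4\lambda\Delta_iT}{Z_1(i)}\Bigr)\le\log T .
\end{equation}
In particular, $S(c)\le m^2\log T/(2(1-\eta)\tau)$ for each candidate $c$.

\textbf{Step 3: The largest exploration rate.} Fix $i\ne a^\star$. Put $F_t:=\E[\ind[t\le\theta]\,\gamma_t(i)^q]$ and $\chi:=\eta\lambda/(2m)$. By Lemma~\ref{lem:drift}(ii) and Jensen's inequality,
\[
F_{t+1}\le F_t-q\chi\,\E\bigl[\ind[t\le\theta]\,\gamma_t(i)^{q+1}\bigr]\le F_t-q\chi F_t^{1+1/q}.
\]
As long as $F_{t+1}>0$, convexity of $x\mapsto x^{-1/q}$ gives $F_{t+1}^{-1/q}\ge F_t^{-1/q}+\chi$. Since $F_1^{-1/q}=Z_1(i)\ge\chi$, we obtain $F_t^{1/q}\le1/(\chi t)$ for all $t$. Now bound $\gamma_t(a^\star)^q$ by $\sum_{i\ne a^\star}\gamma_t(i)^q$ and apply Jensen's inequality again:
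\[
S(a^\star)\le\frac{K^{1/q}(1+\log T)}\chi=O\bigl(m^{2+1/q}\log m\bigr)\log T .
\]

\textbf{Step 4: Cost of monitoring.} The expected number of ladders is at most $\frac1h\sum_cS(c)+2S(a^\star)$. By \eqref{eq:gaps}, each costs at most $\frac14+\frac1m$. Their total cost is therefore at most
\[
\Bigl(\frac{(1+o(1))\,Nm^2}{8(1-\eta)\,h\tau}+O\bigl(m^{2+1/q}\log m\bigr)\Bigr)\log T .
\]
A probe of a candidate involves only candidates and $a^\star$, and all other arms have gaps at least $\frac18$. So a probe of any $i\ne a^\star$ costs at most $8\Delta_i$. By \eqref{eq:Si}, these probes cost at most $(4K\omega/\lambda)\log T=O(m^2\log^2m)\log T$ in total. Probes of $a^\star$ cost at most $\omega S(a^\star)=O(m^{2+1/q}\log^2m)\log T$.

\textbf{Step 5: Cost of switching.} By Lemma~\ref{lem:drift}(ii), each $Z_t(i)^{-q}$ is a nonnegative supermartingale until the switch. By Ville's inequality, some account falls below $z$ with probability at most $K(\log T)^{-q}$. This tends to zero as $T\to\infty$.

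By Steps 2 and 3, the expected number of ladders and probes is $O(m^3\log^2m)\log T$. By Markov's inequality, this number reaches $m^4\log T$ with probability $O(\log^2m/m)$. After a switch, Theorem~\ref{thm:base} bounds the regret by $O(m^3\log T)$. So switching adds $O(m^2\log^2m)$ to $\limsup_TR_T/\log T$.

\textbf{Step 6: Total.} Since $q>1$, every error term is $o(m^3/\log m)$, and hence $o(Nm^2/G)$. Lemma~\ref{lem:stats} now gives
\[
\limsup_{T\to\infty}\frac{R_T}{\log T}\le\frac{1+o(1)}{(1-\eta)(1-2\eta)}\cdot\frac{Nm^2}{8G}.
\]
Choosing first $\eta$ and then $m_0$ proves (iii). \qed

\section{Proofs for Extensions}\label{app:ext}

\begin{proof}[Proof of Proposition~\ref{prop:balanced}]
\textit{Lower bound.} By Appendix~\ref{app:GL}, the liminf is at least the cost of some feasible allocation supported on the permitted multisets. For a candidate $c$, let $Q^c\in\Alt(a^\star)$ raise every entry $(c,r)$ to $\varepsilon$. In a balanced multiset of $c$ and $r$, both scores are at least $(\lfloor m/2\rfloor-1)/2\ge m/10$ under both matrices, and they change by at most $m\varepsilon$. By (D2), the information is $O(\varepsilon^2)$. The cost is at least $\Delta_r/3\ge1/24$. So each of the $N$ candidates contributes $\Omega(1/\varepsilon^2)$.

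\textit{Upper bound.} Let $A$ be a large absolute constant. Give weight $Am/(N\varepsilon)$ to $\pair jl1$ for every ordered pair $j\ne l$. Give weight $A/(N\varepsilon^2)$ to every balanced pair $(a^\star,c)$. Since $\Delta_c=\varepsilon/4$, the total cost is $O(Nm/\varepsilon)$. We show that any $Q$ against which the information is less than $1$ lies outside $\Alt(a^\star)$.

Take any set of off-diagonal entries, with sum $x$ under $P_\varepsilon$ and sum $y$ under $Q$. By \eqref{eq:two} and (D1), $(\sqrt x-\sqrt y)^2\le d(x,y)\le N\varepsilon/A$. Apply this to three kinds of sets: the zero entries in the row of a candidate, the entries $(f,a^\star)$, and the entries $(a^\star,r)$. In each case $x\le N\varepsilon$, so $|x-y|=O(N\varepsilon/\sqrt A)$. The inequalities of Pinsker and Cauchy--Schwarz give $\sum_c|Q(a^\star,c)-\frac12|=O(N\varepsilon/\sqrt A)$.

Hence the lead $N\varepsilon$ of the row sum of $a^\star$ over that of a candidate shrinks by $O(N\varepsilon/\sqrt A)$. Applying the same bound to whole rows shows that its lead over any other arm, which is at least $N/2$, shrinks by $O(N/\sqrt A)$. For large $A$, the arm $a^\star$ remains the unique Borda winner.
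\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:noisy}]
Take $L=1$ in \eqref{eq:copies}, and put $S:=m-n_l$. Every $j\ne l$ has $x_{j\setminus l}\ge p(S-1)$. So the sum in \eqref{eq:copies} is $1$ if $S=1$, and is at most $S/(2p(S-1))\le1/p$ otherwise. Therefore $\Split(\A)$ costs at most $(1+2(5+1/p))\Delta(\A)$. Conclude as in the proof of Theorem~\ref{thm:ceiling}.
\end{proof}

\end{document}
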